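# Sharp and Optimal Convergence Rates for Projection on an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible algorithms that project a point onto an ellipsoid using one matrix-vector product per iteration. For Dai's hybrid projection algorithms, started at a boundary point visible from the point to be projected, we prove a contraction factor that holds at every iteration and is attained in the limit by a member of the family. It improves Dai's factor and is bounded away from one independently of the point. We then give an algorithm that projects exactly onto a section of dimension at most eight at each iteration. It stores a fixed number of vectors and has neither parameters nor restarts. In exact arithmetic and from any boundary point, it halves the error in the squared distance every $\lceil\sqrt\kappa\,\rceil$ iterations, where $\kappa$ is the condition number. Up to a constant that depends on the conditioning and the initial distance but not on the dimension, it also attains the conjugate gradient rate for the Hessian of the Lagrangian. No method confined to the Krylov spaces of the data has a dimension-independent bound with a smaller factor.

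## 1. Introduction

Consider the problem

$$\min\ \|\mathbf x-\mathbf a\|\quad\text{s.t.}\quad \mathbf x\in\mathcal E:=\{\mathbf x\in\mathcal R^n:\ q(\mathbf x)=\mathbf x^TA\mathbf x+2\mathbf b^T\mathbf x\le\alpha\},\tag{1.1}$$

where $A$ is symmetric positive definite, $\mathcal E$ has interior points and $\mathbf a\notin\mathcal E$. Let the eigenvalues of $A$ lie in $[m,L]$, where $0<m<L$. The solution $\mathbf x^*$ satisfies $A\mathbf x^*+\mathbf b=\sigma(\mathbf a-\mathbf x^*)$ for some $\sigma>0$. For feasible iterates $\mathbf x_k$ we write

$$d_k=\|\mathbf x_k-\mathbf a\|,\quad d_*=\|\mathbf x^*-\mathbf a\|,\quad \Delta_k=d_k^2-d_*^2,\quad \kappa=\frac Lm,\quad \kappa_*=\frac{L+\sigma}{m+\sigma}.$$

Lin and Han [9] solve (1.1) by means of inscribed balls. Dai [2] replaced the balls by 2-dimensional sections and obtained a family of hybrid algorithms that need no spectral estimate. The steps of this family are bounded below through a number $\tau\in(0,1]$. His main theorem [2, Theorem 7] gives

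$$d_{k+1}-d_*\le(1-c_6)(d_k-d_*),\qquad 0<c_6\le\frac{\tau}{(1+c_4d_*)(1+c_4d_{\max})}.\tag{1.2}$$

Here $c_4=\lambda_{\max}(A)/\min_{q(\mathbf x)=\alpha}\|A\mathbf x+\mathbf b\|$, and $d_{\max}$ is the largest distance from $\mathbf a$ to a point of $\mathcal E$. He also suggested that some conjugacy between successive sections might give a faster algorithm.

Several other approaches have appeared since. Jia, Cai and Han [6] use a linearly convergent alternating direction method, which solves linear systems. Usmanova et al. [14] obtain an approximately feasible projection on smooth convex constraints with $O(\log^2(1/\varepsilon))$ gradients. Zhang and Lan [15] and Liu and Grimmer [10] give accelerated methods for wider classes of constrained problems, but their bounds do not reach the conjugate gradient factor. That factor is known for the related trust region subproblem, where Carmon and Duchi [1] prove the rate $\exp(-4k/\sqrt{\kappa_*})$ for the Lanczos method [4], together with a lower bound. The Lanczos basis, however, must be stored or generated a second time.

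We improve (1.2) in two steps. The first is to find the sharp factor for Dai's family. If $\mathbf x_k$ is a boundary point visible from $\mathbf a$, then

$$\Delta_{k+1}\le\vartheta_k^2\,\Delta_k,\qquad \vartheta_k=\frac{1-\tau/\kappa}{1+\tau\|A\mathbf x_k+\mathbf b\|/(Ld_k)},\tag{1.3}$$

and this factor is attained in the limit on an example (Theorem 3). Visibility is also used in the proof of (1.2), and it holds automatically for $k\ge1$.

The second step is an algorithm of the same kind that uses sections of dimension at most eight. Starting from any boundary point, it satisfies

$$\Delta_{k+j}\le\frac{\kappa}{\kappa+j^2}\,\Delta_k\qquad\text{and}\qquad \Delta_k\le C\beta_*^{2k}\Delta_0,\quad\beta_*=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1},\tag{1.4}$$

where $C$ depends only on $\kappa$, $\kappa_*$ and an upper bound for $d_0/d_*$ (Theorems 6 and 8). For methods that stay in the Krylov spaces of the data, $\beta_*$ is the smallest factor possible in a dimension-independent bound (Theorem 9). To our knowledge, this factor has not previously been proved for an algorithm for (1.1) with feasible iterates, fixed storage and one product with $A$ per iteration. All our statements assume exact arithmetic and exact solution of the low-dimensional subproblems.

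Several ingredients are borrowed. Acceleration by optimizing over a few aggregated directions goes back to Nemirovski and Yudin [12] and was developed in [11]. Kuruzov, Dorofeev and Gasnikov [8] study when it works for unconstrained problems without knowledge of the strong convexity parameter. Averaging with inverse squared residual norms comes from conjugate gradients and residual smoothing [5, 16]. Our potential is related to estimate functions [13] and to Gauss–Radau error bounds [3]. It is also close to the potential of Karimi and Vavasis [7], which gives the factor $1-\kappa^{-1/2}$ for linear conjugate gradients. The exact factor $\beta_*$ comes from an additional pair of averages with square-root weights of opposite signs, one for each end of the spectrum.

Section 2 fixes the notation and recalls the hybrid algorithms, whose sharp rate is proved in Section 3. Section 4 describes the new algorithm, and Section 5 proves (1.4). The lower bound is in Section 6, and Section 7 lists limitations and open questions.

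## 2. The General Algorithm

After a translation, which changes $\mathbf b$ and $\alpha$ but not $A$, we assume that $\mathbf a=\mathbf 0$. Put

$$h=\tfrac12(q-\alpha),\quad \mathbf u(\mathbf x)=A\mathbf x+\mathbf b,\quad F_s(\mathbf x)=2h(\mathbf x)+s\|\mathbf x\|^2,\quad \|\mathbf z\|_s^2=\mathbf z^T(A+sI)\mathbf z,$$

and $\mathbf u_k=\mathbf u(\mathbf x_k)$. On the boundary $\Omega(\mathcal E)=\{h=0\}$ we have $F_s(\mathbf x)=s\|\mathbf x\|^2$. Taylor's formula for $F_s$ therefore gives, for $\mathbf x,\mathbf x'\in\Omega(\mathcal E)$ and $s>0$,

$$s(\|\mathbf x'\|^2-\|\mathbf x\|^2)=2(\mathbf u(\mathbf x)+s\mathbf x)^T(\mathbf x'-\mathbf x)+\|\mathbf x'-\mathbf x\|_s^2.\tag{2.1}$$

A point $\mathbf x\in\Omega(\mathcal E)$ is *visible* if $\mathbf u(\mathbf x)^T\mathbf x\le0$. On the convex cone $\mathcal K=\{t\mathbf x:t>0,\ \mathbf x\in\mathcal E\}$ define

$$N(\mathbf c)=\max\{t>0:\ \mathbf c/t\in\mathcal E\}.$$

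This function is positively homogeneous, and it is concave because $\mathcal E$ is convex. The point $\mathbf c/N(\mathbf c)$ is the first point of $\mathcal E$ on the ray through $\mathbf c$, so it is visible.

The general algorithm of [2] can now be written as

$$\mathbf c(\gamma)=\mathbf x_k-\gamma\mathbf u_k,\qquad \mathbf x(\gamma)=\frac{\mathbf c(\gamma)}{N(\mathbf c(\gamma))},\qquad \mathbf x_{k+1}=\mathbf x(\gamma_k).\tag{2.2}$$

If $\mathbf x_k\ne\mathbf x^*$ is visible, then $\mathcal S_k=\operatorname{Span}\{\mathbf x_k,\mathbf u_k\}$ is a plane, for otherwise $\mathbf x_k$ would satisfy the optimality conditions. Let $A_k$ be the $2\times2$ matrix of the quadratic form $A$ in an orthonormal basis of $\mathcal S_k$.

The maximal inside ball step is $\gamma_k^{(1)}=1/\lambda_{\max}(A_k)\ge1/L$. The 2-dimensional projection step $\gamma_k^{(2)}$ is the value for which $\mathbf x(\gamma)$ is the point of least norm in $\mathcal E\cap\mathcal S_k$. The hybrid algorithms covered by (1.2) are those with

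$$\gamma_k=c_k^{(1)}\gamma_k^{(1)}+c_k^{(2)}\gamma_k^{(2)},\qquad c_k^{(1)},c_k^{(2)}\ge0,\qquad \tau\le c_k^{(1)}+c_k^{(2)}\le1.\tag{2.3}$$

## 3. Sharp Linear Convergence of the Hybrid Algorithms

Lemma 1 treats steps up to $\gamma_k^{(1)}$. The step $\gamma_k^{(2)}$ may be shorter than $1/L$, and Lemma 2 treats that case.

In both lemmas we fix a visible point $\mathbf x_k\neq\mathbf x^*$ and scale $h$ so that $L=1$. We write

$$\omega=\frac{\|\mathbf u_k\|}{d_k},\qquad \vartheta(\tau)=\frac{1-\tau m}{1+\tau\omega},\qquad \Delta(\gamma)=\|\mathbf x(\gamma)\|^2-d_*^2 .$$

**Lemma 1** *If $0<\tau\le1$ and $\tau\le\gamma\le\gamma_k^{(1)}$, then $N(\mathbf c(\gamma))\ge1+\gamma\omega$ and $\Delta(\gamma)\le\vartheta(\tau)^2\Delta_k$.*

**Proof** Let $\mathbf c=\mathbf c(\gamma)$. For $\mathbf v\in\mathcal S_k$ we have

$$2\gamma h(\mathbf v)\le2\gamma\mathbf u_k^T(\mathbf v-\mathbf x_k)+\|\mathbf v-\mathbf x_k\|^2=\|\mathbf v-\mathbf c\|^2-\gamma^2\|\mathbf u_k\|^2 .$$

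Hence $\mathcal E$ contains the disc in $\mathcal S_k$ with center $\mathbf c$ and radius $\gamma\|\mathbf u_k\|$. It follows that $\|\mathbf x(\gamma)\|\le\|\mathbf c\|-\gamma\|\mathbf u_k\|\le d_k$. Thus $N(\mathbf c)=\|\mathbf c\|/\|\mathbf x(\gamma)\|=1+\gamma s$ for some $s\ge\omega$.

With this $s$, formula (2.2) is a gradient step for $F_s$:

$$\mathbf x(\gamma)=\mathbf x_k-t\mathbf g,\qquad \mathbf g=\mathbf u_k+s\mathbf x_k,\qquad t=(\gamma^{-1}+s)^{-1}.$$

Since $\mathbf g\in\mathcal S_k$, we have $\|\mathbf g\|_s^2\le\|\mathbf g\|^2/t$. So $F_s(\mathbf x_k-t'\mathbf g)$ is nonincreasing for $t'\in[0,t]$. Take $t'=(\tau^{-1}+s)^{-1}\le t$. The eigenvalues of $I-t'(A+sI)=(I-\tau A)/(1+\tau s)$ lie in $[0,\vartheta(\tau)]$, and consequently

$$F_s(\mathbf x(\gamma))\le F_s(\mathbf x_k-t'\mathbf g)\le\vartheta(\tau)^2F_s(\mathbf x_k)+(1-\vartheta(\tau)^2)\min F_s .$$

We finish by using $\min F_s\le F_s(\mathbf x^*)=sd_*^2$ and dividing by $s$. *q.e.d.*

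**Lemma 2** *The step $\gamma_k^{(2)}$ exists and is positive. If $\gamma_k^{(2)}<1$ and $0<\tau\le1$, then $\Delta(\tau\gamma_k^{(2)})\le\vartheta(\tau)^2\Delta_k$.*

**Proof** Let $\hat{\mathbf x}$ be the point of least norm in $\mathcal E\cap\mathcal S_k$, let $\hat d=\|\hat{\mathbf x}\|$, and let $\varrho=\vartheta(1)<1$. By Lemma 1,

$$\hat d^2-d_*^2\le\Delta(1)\le\varrho^2\Delta_k,\tag{3.1}$$

so $\hat{\mathbf x}\ne\mathbf x_k$. Choose orthonormal coordinates in $\mathcal S_k$ with $\hat{\mathbf x}=(\hat d,0)$. By optimality, the projection of $\mathbf u(\hat{\mathbf x})$ on $\mathcal S_k$ is $(-R,0)$ for some $R>0$. Every point $\hat{\mathbf x}+\mathbf z$ of $\Omega(\mathcal E)\cap\mathcal S_k$ therefore satisfies

$$\mathbf z^TA_k\mathbf z=2Rz_1,\qquad \|\hat{\mathbf x}+\mathbf z\|^2-\hat d^2=\mathbf z^T\big(I+(\hat d/R)A_k\big)\mathbf z .\tag{3.2}$$

Now let $\mathbf z=\mathbf x_k-\hat{\mathbf x}$, $(p_1,p_2)=A_k\mathbf z$ and $w=R-p_1$, so that $\mathbf u_k=(-w,p_2)$. From (3.2) and visibility we get

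$$z_1>0,\qquad p_2z_2=(R+w)z_1,\qquad \mathbf u_k^T\mathbf x_k=Rz_1-w\hat d\le0.\tag{3.3}$$

Thus $w>0$ and $p_2z_2>0$, and we orient the second axis so that $p_2,z_2>0$. Since $\mathbf c(\gamma)=(\hat d+z_1+\gamma w,\ z_2-\gamma p_2)$, we find

$$\gamma_k^{(2)}=z_2/p_2>0,\qquad \hat N:=N(\mathbf c(\gamma_k^{(2)}))=(\hat d+z_1+\gamma_k^{(2)}w)/\hat d .$$

Assume from here on that $p_2>z_2$. We first bound $\hat N$ from below. As $(A_k-mI)(I-A_k)$ is positive semidefinite,

$$0<(1-m)z_2(p_2-z_2)\le(p_2-mz_2)(p_2-z_2)\le(p_1-mz_1)(z_1-p_1)\le\tfrac14(1-m)^2z_1^2 .$$

In particular $p_1>0$, that is, $w<R$. Then (3.3) gives $z_1\le\hat d$ and $2wz_1\le p_2z_2$, and hence

$$(1-\gamma_k^{(2)})w\le\frac{z_2(p_2-z_2)}{2z_1}\le\frac{1-m}{8}\,\hat d .$$

By (3.2), the first coordinate of $\mathbf x(1)$ is at least $\hat d$. Lemma 1 then yields $\hat d+z_1+w\ge(1+\omega)\hat d$. Therefore

$$\hat N\ge1+\omega-\tfrac18(1-m)\ge(1+\omega)(1-\varrho/2).\tag{3.4}$$

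Next, put $N'=N(\mathbf c(\tau\gamma_k^{(2)}))$, $\xi=(1-\tau)/N'$ and $\mathbf z'=\mathbf x(\tau\gamma_k^{(2)})-\hat{\mathbf x}$. We have $\mathbf c(\tau\gamma_k^{(2)})=(1-\tau)\mathbf x_k+\tau\hat N\hat{\mathbf x}$. Concavity gives $N'\ge1-\tau+\tau\hat N$, and

$$N'\mathbf z'=(1-\tau)\mathbf z-(N'-1+\tau-\tau\hat N)\hat{\mathbf x}.$$

Together with (3.2), this shows that $0\le z_i'\le\xi z_i$ for $i=1,2$. All entries of $A_k$ are positive, because $p_2>z_2\ge(A_k)_{22}z_2$ and $z_1>0$. The second formula in (3.2) thus gives $\|\hat{\mathbf x}+\mathbf z'\|^2-\hat d^2\le\xi^2(d_k^2-\hat d^2)$. Using (3.1) and $\xi\le1$, we obtain

$$\Delta(\tau\gamma_k^{(2)})\le\big[\varrho^2+(1-\varrho^2)\xi^2\big]\Delta_k .\tag{3.5}$$

Finally, let $\theta=\tau(1+\omega)/(1+\tau\omega)\in(0,1]$ and $\vartheta=\vartheta(\tau)$. Then $\vartheta=1-\theta+\theta\varrho$, and (3.4) gives

$$\xi^2\le\frac{(1-\theta)^2}{(1-\theta\varrho/2)^2}\le\frac{(1-\theta)^2}{1-\theta\varrho}.$$

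Since $\vartheta+\varrho\le2$, we also have $(1+\varrho)(1-\theta)=\vartheta+\varrho-2\theta\varrho\le(\vartheta+\varrho)(1-\theta\varrho)$. Hence

$$(1-\varrho^2)\xi^2\le(1-\varrho)(1-\theta)(\vartheta+\varrho)=\vartheta^2-\varrho^2,$$

and the lemma follows from (3.5). *q.e.d.*

**Theorem 3** *Consider (2.2)–(2.3) with a visible starting point, and define $\vartheta_k$ by (1.3). Whenever $\mathbf x_k\ne\mathbf x^*$,*

$$\Delta_{k+1}\le\vartheta_k^2\,\Delta_k,\qquad d_{k+1}-d_*\le\vartheta_k\,(d_k-d_*).\tag{3.6}$$

*If the iteration does not terminate, then*

$$\limsup_{k\to\infty}\frac{d_{k+1}-d_*}{d_k-d_*}=\limsup_{k\to\infty}\frac{\Delta_{k+1}}{\Delta_k}\le\left(\frac{L-\tau m}{L+\tau\sigma}\right)^2=\lim_{k\to\infty}\vartheta_k^2 .\tag{3.7}$$

*For all $0<m<L$, $\sigma>0$ and $\tau\in(0,1]$, equality holds in (3.7) for some problem and some steps satisfying (2.3).*

**Proof** Scale again so that $L=1$. Let $J$ be the set of $\gamma>0$ with $\mathbf c(\gamma)\in\mathcal K$ and $\Delta(\gamma)\le\vartheta(\tau)^2\Delta_k$. The last condition has the form $\|\mathbf c(\gamma)\|\le rN(\mathbf c(\gamma))$ with a fixed $r>0$, so $J$ is an interval.

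By Lemma 1, $J$ contains $[\tau,\gamma_k^{(1)}]$ and hence $\tau\gamma_k^{(1)}$. It contains $\gamma_k^{(2)}$, which minimizes $\Delta(\gamma)$. It also contains $\tau\gamma_k^{(2)}$: this follows from Lemma 2 if $\gamma_k^{(2)}<1$, and from $\tau\le\tau\gamma_k^{(2)}\le\gamma_k^{(2)}$ otherwise. Since $\tau\min_i\gamma_k^{(i)}\le\gamma_k\le\max_i\gamma_k^{(i)}$, we get $\gamma_k\in J$, which is the first inequality in (3.6).

The second inequality follows because $d_{k+1}\le d_k$ implies $(d_{k+1}-d_*)^2/(d_k-d_*)^2\le\Delta_{k+1}/\Delta_k$. Moreover, $\vartheta_k\le1-\tau/\kappa$, and $\sigma\Delta_k=\|\mathbf x_k-\mathbf x^*\|_\sigma^2$ by (2.1). Hence $\mathbf x_k\to\mathbf x^*$ and $\|\mathbf u_k\|/d_k\to\sigma$, which proves (3.7).

For the last assertion, note that for any $\mathbf x^*\ne\mathbf 0$ the function

$$h(\mathbf x)=\tfrac12(\mathbf x-\mathbf x^*)^TA(\mathbf x-\mathbf x^*)-\sigma\,\mathbf x^{*T}(\mathbf x-\mathbf x^*)\tag{3.8}$$

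defines a problem with solution $\mathbf x^*$ and multiplier $\sigma$. Take $A=\operatorname{diag}(L,m)$, $\mathbf x^*=(1,0)^T$, any visible $\mathbf x_0\ne\mathbf x^*$, and $\gamma_k=\tau\gamma_k^{(1)}=\tau/L$.

The second coordinate $\eta_k$ of $\mathbf x_k$ is nonzero, and

$$\frac{\eta_{k+1}}{\eta_k}=\frac{(1-\tau m/L)\,d_{k+1}}{\|\mathbf c(\gamma_k)\|}\to\frac{L-\tau m}{L+\tau\sigma}.$$

The first coordinate is $1+O(\eta_k^2)$, so $\sigma\Delta_k\sim(m+\sigma)\eta_k^2$. This gives equality in (3.7). *q.e.d.*

With $L=\lambda_{\max}(A)$ we have $\|\mathbf u_k\|/L\ge1/c_4$. Thus $1-\vartheta_k\ge\tau/(\tau+c_4d_k)>c_6$, and (3.6) improves (1.2) at every iteration. In addition, $1-\vartheta_k\ge\tau/\kappa$ for every $\mathbf a$, whereas $c_6\to0$ as $\mathbf a$ moves away from $\mathcal E$. By Lemma 1, (3.6) also holds for the Lin–Han algorithm with $\tau/L\le\gamma_k\le1/L$.

## 4. Sequential 8-Dimensional Projection Algorithm

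Theorem 3 shows that no accelerated rate holds for the family (2.3) as a whole. We therefore enlarge the section. To the plane $\operatorname{Span}\{\mathbf x_k,\mathbf u(\mathbf x_k)\}$ we add the corresponding planes of three auxiliary points.

**Algorithm 1 (sequential 8-dimensional projection algorithm)**

1. Choose $\mathbf x_0\in\Omega(\mathcal E)$. Set $\mathbf y_0^{(i)}=\mathbf x_0$ for $i=1,2,3$, $W_0=0$ and $k:=1$.
2. Let $\mathbf x_k$ be the point of least norm in $\mathcal E\cap\mathcal V_{k-1}$, where
$$\mathcal V_{k-1}=\operatorname{Span}\{\mathbf x_{k-1},\ \mathbf u_{k-1},\ \mathbf y_{k-1}^{(i)},\ \mathbf u(\mathbf y_{k-1}^{(i)}):\ i=1,2,3\}.$$
3. Put $s_k=-\mathbf u_k^T\mathbf x_k/\|\mathbf x_k\|^2$ and $\mathbf r_k=\mathbf u_k+s_k\mathbf x_k$. Stop if $\mathbf r_k=\mathbf 0$.
4. Put $W_k=W_{k-1}+\|\mathbf r_k\|^{-2}$, $\mu_k=\sqrt{W_{k-1}/W_k}$ and
$$\mathbf y_k^{(i)}=t_k^{(i)}\mathbf y_{k-1}^{(i)}+(1-t_k^{(i)})\mathbf x_k,\qquad (t_k^{(1)},t_k^{(2)},t_k^{(3)})=(\mu_k^2,\ \mu_k,\ -\mu_k).$$
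Set $k:=k+1$ and return to step 2.

We store the eight spanning vectors and their images under $A$. Then $A\mathbf x_k$ is a linear combination of stored vectors. Since $\mathbf u$ is affine, the only new product needed for $\mathcal V_k$ is $A\mathbf u_k$. An iteration thus costs one matrix-vector product, $O(n)$ further operations and one projection in dimension at most eight.

Write $\delta_k=\Delta_{k-1}-\Delta_k$.

**Lemma 4** *For $k\ge1$ we have $\mathbf x_k\in\Omega(\mathcal E)$, $s_k>0$, $\mathbf r_k\perp\mathcal V_{k-1}$ and*

$$\|\mathbf r_k\|^2\le Ls_k\delta_k.\tag{4.1}$$

**Proof** The space $\mathcal V_{k-1}$ contains the interior point $\mathbf x_{k-1}-\mathbf u_{k-1}/L$ of $\mathcal E$. So there is $\nu\ge0$ with $\mathbf x_k+\nu\mathbf u_k\perp\mathcal V_{k-1}$ and $\nu h(\mathbf x_k)=0$. As $\mathbf 0\ne\mathbf x_k\in\mathcal V_{k-1}$, we must have $\nu>0$ and $s_k=1/\nu$. This proves the first three claims.

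Let $\mathbf w=\mathbf x_k-\mathbf x_{k-1}\in\mathcal V_{k-1}$. By (2.1), $s_k\delta_k=\|\mathbf w\|_{s_k}^2\ge\mathbf w^TA\mathbf w$. Also $\|\mathbf r_k\|^2=\mathbf r_k^T(\mathbf u_k-\mathbf u_{k-1})=\mathbf r_k^TA\mathbf w$. Hence $\|\mathbf r_k\|^2\le\|A\mathbf w\|^2\le L\,\mathbf w^TA\mathbf w$, and (4.1) follows. *q.e.d.*

If the algorithm stops, then $\mathbf x_k=\mathbf x^*$ and we set $\mathbf x_j=\mathbf x^*$ for $j>k$. The bounds (1.4) are then trivial from that index on. In the proofs below we therefore consider only indices with $\mathbf r_k\ne\mathbf 0$, for which $\delta_k>0$.

## 5. Accelerated Linear Convergence

Lemma 5 gives one identity that is valid for all three auxiliary sequences. Applied to the first sequence, it yields the explicit bound of Theorem 6. That bound is used in Lemma 7 to control the variation of the multipliers. The other two sequences then give the optimal factor in Theorem 8.

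Fix $i\in\{1,2,3\}$ and $\lambda\in\{m,L\}$, and drop the superscript $i$. Note that $t_1=0$ and $\mathbf y_1=\mathbf x_1$. Define $\bar s_1=s_1$ and

$$\bar s_k=t_k\bar s_{k-1}+(1-t_k)s_k,\qquad M_k=\lambda+\bar s_k,$$

$$\mathbf p_k=\mathbf u(\mathbf y_k)+\lambda(\mathbf x_k-\mathbf y_k)+\bar s_k\mathbf x_k,\qquad \tilde{\mathbf p}_k=\mathbf p_{k-1}+M_{k-1}(\mathbf x_k-\mathbf x_{k-1}).$$

When $M_k>0$, define also

$$\Phi_k=(\mathbf x_k-\mathbf y_k)^T(A-\lambda I)(\mathbf x_k-\mathbf y_k)+\|\mathbf p_k\|^2/M_k .\tag{5.1}$$

These quantities are used only in the analysis.

**Lemma 5** *For $k\ge2$ we have*

$$\mathbf p_k=t_k\tilde{\mathbf p}_k+(1-t_k)\mathbf r_k.\tag{5.2}$$

*If $M_{k-1}>0$ and $M_k>0$, then*

$$\Phi_k=t_k^2\Big[\Phi_{k-1}-\bar s_{k-1}\delta_k+\Big(\frac1{M_k}-\frac1{M_{k-1}}\Big)\|\tilde{\mathbf p}_k\|^2\Big]+\frac{(1-t_k)^2\|\mathbf r_k\|^2}{M_k}.\tag{5.3}$$

*If $\lambda=m$ and $i\in\{1,2\}$, then for $k\ge1$,*

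$$\bar s_k>0,\qquad \Phi_k\ge\bar s_k\Delta_k,\qquad \|\tilde{\mathbf p}_{k+1}\|^2\le M_k\Phi_k.\tag{5.4}$$

**Proof** We have $\tilde{\mathbf p}_k=\mathbf u(\mathbf y_{k-1})+\lambda(\mathbf x_k-\mathbf y_{k-1})+\bar s_{k-1}\mathbf x_k$. This vector lies in $\mathcal V_{k-1}$, and (5.2) holds because $\mathbf u$ is affine. Consider

$$\psi_k(\mathbf v)=F_{\bar s_k}(\mathbf v)-(\mathbf v-\mathbf y_k)^T(A-\lambda I)(\mathbf v-\mathbf y_k).$$

Its Hessian is $2M_kI$, and its gradients at $\mathbf x_k$ and $\mathbf x_{k+1}$ are $2\mathbf p_k$ and $2\tilde{\mathbf p}_{k+1}$. Suppose $M_k>0$. Computing $\min\psi_k$ from each of these two boundary points gives

$$\Phi_k=\bar s_kd_k^2-\min\psi_k,\tag{5.5}$$

$$\Phi_k-\bar s_k\delta_{k+1}=(\mathbf x_{k+1}-\mathbf y_k)^T(A-\lambda I)(\mathbf x_{k+1}-\mathbf y_k)+\|\tilde{\mathbf p}_{k+1}\|^2/M_k.\tag{5.6}$$

Now $\mathbf x_k-\mathbf y_k=t_k(\mathbf x_k-\mathbf y_{k-1})$, and the two terms in (5.2) are orthogonal by Lemma 4. Substituting these facts in (5.1) and using (5.6) at index $k-1$ proves (5.3).

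For $i\in\{1,2\}$ we have $t_k\in[0,1)$, so $\bar s_k>0$. For $\lambda=m$ the matrix $A-\lambda I$ is positive semidefinite, so $\min\psi_k\le\psi_k(\mathbf x^*)\le\bar s_kd_*^2$. The other two inequalities in (5.4) now follow from (5.5) and (5.6). *q.e.d.*

**Theorem 6** *For any $\mathbf x_0\in\Omega(\mathcal E)$, Algorithm 1 satisfies*

$$\Delta_{k+j}\le\frac{\kappa}{\kappa+j^2}\,\Delta_k\qquad\text{for all }k\ge0,\ j\ge1.\tag{5.7}$$

*In particular, for $0<\varepsilon<1$ we have $\Delta_k\le\varepsilon\Delta_0$ as soon as $k\ge\lceil\sqrt\kappa\,\rceil\,\lceil\log_2(1/\varepsilon)\rceil$.*

**Proof** Take $i=1$ and $\lambda=m$, and put $Z_k=mW_k\Phi_k$. Here $t_k=W_{k-1}/W_k$ and $(1-t_k)W_k\|\mathbf r_k\|^2=1$. By (5.4), the bracket in (5.3) is at most $\max\{1,M_{k-1}/M_k\}\Phi_{k-1}$. Thus

$$Z_k\le t_k\max\Big\{1,\frac{M_{k-1}}{M_k}\Big\}Z_{k-1}+(1-t_k)\frac m{M_k}.$$

We have $Z_1=m/M_1\le1$, $M_k\ge m$ and $M_k\ge t_kM_{k-1}+(1-t_k)m$. Whichever term attains the maximum, induction gives $Z_k\le1$.

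On the other hand, (4.1) gives

$$W_k\bar s_k=\sum_{l=1}^k\frac{s_l}{\|\mathbf r_l\|^2}\ge\frac1L\sum_{l=1}^k\frac1{\delta_l}.$$

Since $\Phi_k\ge\bar s_k\Delta_k$, we conclude that

$$\Delta_k\sum_{l=1}^k\frac1{\delta_l}\le\kappa .$$

Apply this at index $k+j$ and keep only the last $j$ terms. By the Cauchy–Schwarz inequality their sum is at least $j^2/(\Delta_k-\Delta_{k+j})$, which gives (5.7). The last assertion follows by taking $j=\lceil\sqrt\kappa\,\rceil$. *q.e.d.*

For the rest of this section, assume that $d_0\le Dd_*$. Algorithm 1 is invariant under rescaling of $h$ and of $\mathbf x$, so we may take $L=d_*=1$. Then $m$ and $\sigma$ are determined by $\kappa$ and $\kappa_*$.

All constants implied by $O(\cdot)$ depend only on $\kappa$, $\kappa_*$ and $D$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Put

$$\epsilon_k=W_k^{-1/2},\qquad \zeta=\sqrt{\kappa/(\kappa+1)}.$$

**Lemma 7** *For $k\ge1$ we have*

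$$\epsilon_k\asymp\|\mathbf r_k\|\asymp\|\mathbf x_k-\mathbf x^*\|\asymp\sqrt{\Delta_k}=O(\zeta^k).\tag{5.8}$$

*For $i\in\{2,3\}$ and $\lambda\in\{m,L\}$ we have*

$$|\bar s_k-\sigma|+\|\mathbf x_k-\mathbf y_k\|+\|\mathbf p_k\|+\|\tilde{\mathbf p}_{k+1}\|=O(k\epsilon_k),\tag{5.9}$$

$$\mathbf p_k^T\mathbf x_k=O(\epsilon_k).\tag{5.10}$$

**Proof** Let $\mathbf e_k=\mathbf x_k-\mathbf x^*$. By (2.1), $\sigma\Delta_k=\|\mathbf e_k\|_\sigma^2$. The decomposition

$$(A+\sigma I)\mathbf e_k=\mathbf r_k+(\sigma-s_k)\mathbf x_k$$

is orthogonal, so $\|\mathbf r_k\|+|s_k-\sigma|=O(\|\mathbf e_k\|)$. Conversely, (2.1) at $\mathbf x_k$ with $s=s_k$ gives $2\mathbf r_k^T\mathbf e_k=s_k\Delta_k+\|\mathbf e_k\|_{s_k}^2$, so $2\|\mathbf r_k\|\ge m\|\mathbf e_k\|$.

By (5.7) with $j=1$, we have $\Delta_k\le\zeta^{2(k-l)}\Delta_l$ for $0\le l\le k$. Therefore $W_k\asymp\sum_{l=1}^k1/\Delta_l\asymp1/\Delta_k$, and (5.8) is proved.

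Let $k\ge2$ and $\mathbf w=\mathbf x_k-\mathbf x_{k-1}$, so that $\|\mathbf w\|=O(\epsilon_{k-1})$. For $i\in\{2,3\}$ we have $|t_k|=\epsilon_k/\epsilon_{k-1}<1$. Hence

$$\frac{|\bar s_k-\sigma|}{\epsilon_k}\le\frac{|\bar s_{k-1}-\sigma|}{\epsilon_{k-1}}+O(1).$$

This gives $|\bar s_k-\sigma|=O(k\epsilon_k)$, and in particular $M_k=O(1)$. The same recursive inequality holds for $\|\mathbf x_k-\mathbf y_k\|$, because $\mathbf x_k-\mathbf y_k=t_k(\mathbf x_{k-1}-\mathbf y_{k-1}+\mathbf w)$. It holds for $\|\mathbf p_k\|$ by (5.2), because $\|\tilde{\mathbf p}_k\|\le\|\mathbf p_{k-1}\|+O(\epsilon_{k-1})$. Since $\mathbf y_1=\mathbf x_1$ and $\mathbf p_1=\mathbf r_1$, this proves (5.9).

Finally, (5.2) and $\mathbf r_k^T\mathbf x_k=0$ give

$$\mathbf p_k^T\mathbf x_k=t_k\big(\mathbf p_{k-1}^T\mathbf x_{k-1}+\mathbf p_{k-1}^T\mathbf w+M_{k-1}\mathbf w^T\mathbf x_k\big).$$

Here $2\mathbf w^T\mathbf x_k=\|\mathbf w\|^2-\delta_k=O(\epsilon_{k-1}^2)$. So $|\mathbf p_k^T\mathbf x_k|/\epsilon_k$ increases by at most $O(k\zeta^k)$ at step $k$. These increments are summable and $\mathbf p_1^T\mathbf x_1=0$, which proves (5.10). *q.e.d.*

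We can now prove the main result.

**Theorem 8** *There is a constant $C$, depending only on $\kappa$, $\kappa_*$ and $D$, such that for every $\mathbf x_0\in\Omega(\mathcal E)$ with $d_0\le Dd_*$, Algorithm 1 satisfies*

$$\Delta_k\le C\left(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\right)^{2k}\Delta_0\qquad\text{for all }k\ge0.\tag{5.11}$$

**Proof** We use the two pairs $(i,\lambda)=(2,m)$ and $(i,\lambda)=(3,L)$. By Lemma 7 there is a positive integer $k_0=O(1)$ such that $\bar s_k\ge0$ for both pairs and all $k\ge k_0$. Then $M_k\ge\lambda$ for these $k$, and $W_{k_0}\Phi_{k_0}=O(1)$ by (5.9). Since $\Delta_k\le\Delta_0$, it suffices to treat $k>k_0$.

For both pairs, $W_kt_k^2=W_{k-1}$ and $W_k\|\mathbf r_k\|^2=1/(1-t_k^2)$. Consequently

$$W_k(1-t_k)^2\|\mathbf r_k\|^2=\frac{1-t_k}{1+t_k}.$$

This quantity and $W_{k-1}\delta_k$ are both $O(1)$ by (5.8). By (5.9), $W_{k-1}\|\tilde{\mathbf p}_k\|^2=O(k^2)$, and both $\bar s_{k-1}$ and $\bar s_k$ equal $\sigma+O(k\zeta^k)$. Multiplying (5.3) by $W_k$ therefore gives

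$$W_k\Phi_k-W_{k-1}\Phi_{k-1}=\frac1{\lambda+\sigma}\cdot\frac{1-t_k}{1+t_k}-\sigma W_{k-1}\delta_k+O(k^3\zeta^k).\tag{5.12}$$

The error terms are summable, and the term $\sigma W_{k-1}\delta_k$ is the same for both pairs. Put $T_l=(1-\mu_l)/(1+\mu_l)$. All sums below run over $k_0<l\le k$.

For the pair $(2,m)$ we have $\Phi_k\ge0$ by (5.4). Summing (5.12) yields

$$\sigma\sum W_{l-1}\delta_l\le\frac1{m+\sigma}\sum T_l+O(1).\tag{5.13}$$

For the pair $(3,L)$ we need an upper bound on $\Phi_k$. Let $\mathbf z=(LI-A)(\mathbf x_k-\mathbf y_k)$. The first term of (5.1) is at most $-\|\mathbf z\|^2/(L-m)$. Moreover $\mathbf p_k=\mathbf r_k+\mathbf z+(\bar s_k-s_k)\mathbf x_k$, so the component of $\mathbf p_k$ orthogonal to $\mathbf x_k$ has norm at most $\|\mathbf r_k\|+\|\mathbf z\|$. Using $M_k\ge L$ and then the Cauchy–Schwarz inequality, we get

$$\Phi_k\le-\frac{\|\mathbf z\|^2}{L-m}+\frac{(\|\mathbf r_k\|+\|\mathbf z\|)^2}{L}+\frac{(\mathbf p_k^T\mathbf x_k)^2}{Ld_k^2}\le\frac{\|\mathbf r_k\|^2}{m}+\frac{(\mathbf p_k^T\mathbf x_k)^2}{Ld_k^2}.$$

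By (5.8) and (5.10), $W_k\Phi_k$ is thus bounded above by a constant. Summing (5.12) with $t_l=-\mu_l$ yields

$$\frac1{L+\sigma}\sum T_l^{-1}\le\sigma\sum W_{l-1}\delta_l+O(1).\tag{5.14}$$

Let $\nu_l=-\ln\mu_l>0$, so that $T_l=\tanh(\nu_l/2)$. Combining (5.13) and (5.14) gives

$$\sum f(\nu_l)\le O(1),\qquad f(\nu)=\coth(\nu/2)-\kappa_*\tanh(\nu/2).$$

On $(0,\infty)$ the function $f$ is convex and has a negative derivative. It vanishes at $\nu_*=-\ln\beta_*$. Hence $f(\nu_l)\ge|f'(\nu_*)|(\nu_*-\nu_l)$, and it follows that $\sum\nu_l\ge(k-k_0)\nu_*-O(1)$.

Since $\mu_l=\epsilon_l/\epsilon_{l-1}$, this means that $\epsilon_k=O(\beta_*^k\epsilon_{k_0})$. By (5.8), $\Delta_k=O(\beta_*^{2k}\Delta_{k_0})$, and (5.11) follows from $\Delta_{k_0}\le\Delta_0$. *q.e.d.*

Since $2d_*\le d_k+d_*\le(D+1)d_*$, the bound (5.11) also holds, with a different constant, for the error $d_k-d_*$ used in (1.2).

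## 6. A Lower Bound

Consider a method that starts from $\mathbf x_0$ and $\mathbf b$ and forms only linear combinations and products with $A$. After $k$ products it remains in

$$\mathcal L_k=\operatorname{Span}\{A^j\mathbf x_0,\ A^j\mathbf b:\ 0\le j\le k\}.$$

All algorithms in Sections 2 and 4 are of this kind. The next result adapts the classical tridiagonal example [13, Section 2.1.4]; see [1] for the trust region analogue.

**Theorem 9** *Fix $0<m<L$ and $\sigma>0$. There are $c>0$ and $n_0$ with the following property. For each $n>n_0$ there exist a problem (1.1) with $\mathbf a=\mathbf 0$, eigenvalues in $[m,L]$ and multiplier $\sigma$, and a visible point $\mathbf x_0$ with $d_*<d_0\le2d_*$, such that*

$$\|\mathbf x\|^2-d_*^2\ge c\,\beta_*^{2k}\Delta_0\qquad\text{for all }\mathbf x\in\mathcal E\cap\mathcal L_k,\quad 0\le k<n-n_0 .$$

**Proof** Put $\beta=\beta_*$ and $\ell=(L-m)/4$, so that $\ell(\beta+\beta^{-1})=(L+m)/2+\sigma$. Let $A$ be tridiagonal with off-diagonal entries $-\ell$ and diagonal entries $(L+m)/2$, except that the last diagonal entry is reduced by $\ell\beta$. By Gershgorin's theorem its eigenvalues lie in $[m,L]$.

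Take $\mathbf x^*=(\beta,\beta^2,\dots,\beta^n)^T$ and define $h$ by (3.8). Then

$$\mathbf b=-(A+\sigma I)\mathbf x^*=(-\ell,0,\dots,0)^T.$$

Let $t=\min\{1,\sigma/L\}$. Since $L\le\sigma/t$, the set $\mathcal E$ contains the ball with center $(1+t)\mathbf x^*$ and radius $td_*$. Choose $n_0$ with $2\beta^{n_0}\le t$, and let $\mathbf v$ be this center with all coordinates after the $n_0$-th set to zero. The truncation moves the center by at most $2\beta^{n_0}d_*$, so $\mathbf v\in\mathcal E$. The point $\mathbf x_0=\mathbf v/N(\mathbf v)$ is visible and differs from $\mathbf x^*$, and $d_0\le\|\mathbf v\|\le2d_*$.

Every $\mathbf x\in\mathcal L_k$ vanishes in coordinate $n_0+k+1$. If also $\mathbf x\in\mathcal E$, then $\mathbf x^{*T}(\mathbf x-\mathbf x^*)\ge0$, and hence

$$\|\mathbf x\|^2-d_*^2\ge\|\mathbf x-\mathbf x^*\|^2\ge\beta^{2(n_0+k+1)}.$$

Since $\Delta_0\le3d_*^2\le3\beta^2/(1-\beta^2)$, we may take $c=(1-\beta^2)\beta^{2n_0}/3$. *q.e.d.*

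Letting $n\to\infty$ shows that no method of this kind, even with unlimited storage, satisfies (5.11) for $D=2$ with a factor smaller than $\beta_*$ and a constant independent of $n$.

## 7. Discussion

For $\tau=1$, the worst asymptotic factor of the hybrid family is exactly $(1-1/\kappa_*)^2$. Three auxiliary points reduce the rate to $\beta_*^2\approx1-4/\sqrt{\kappa_*}$ without additional matrix-vector products, which gives one way to realize the conjugacy suggested in [2]. The proof of Theorem 6 uses only $\mathbf y_k^{(1)}$. That theorem therefore also holds for the 4-dimensional algorithm obtained by dropping the other two points.

The constant in Theorem 8 is independent of the dimension, but our proof may make it very large. For moderate accuracy, Theorem 6 is the useful bound. We do not know whether (5.11) holds with an absolute constant, or whether an explicit bound like (5.7) holds with $\kappa_*$ in place of $\kappa$ over about $\sqrt{\kappa_*}$ iterations.

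Like the algorithms in [2, 9], Algorithm 1 needs a feasible starting point. We have not tested it numerically or analyzed rounding errors. Its spanning vectors become nearly dependent near the solution, so an implementation should work with scaled differences such as $(\mathbf y_k^{(i)}-\mathbf x_k)/\epsilon_k$.
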